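# A short proof of the mixing time of Vaidya walk

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Chen, Dwivedi, Wainwright and Yu that Vaidya walk, on a polytope in $\mathbb{R}^n$ with $m$ constraints, reaches accuracy $\delta$ from an $M$-warm start in $\mathcal{O}\big(m^{1/2}n^{3/2}\log(\sqrt{M}/\delta)\big)$ steps. Earlier proofs of this bound estimate first and second derivatives of the local metric. We replace those estimates by one algebraic inequality, which compares the metrics at two arbitrary interior points and is exact to first order. The proof uses no derivatives of leverage scores or determinants, and no tail bounds for Gaussian polynomials. It covers every step parameter $r\le 1/100$, including the original choice $r=1/9000$.

## 1 Introduction

Uniform sampling from a convex set is the basic subroutine of randomized algorithms for volume and integration [DFK91, LS93]. When the set is a polytope in $\mathbb{R}^n$ with $m$ known constraints, a random walk can use a barrier function to adapt its steps to the boundary. With the logarithmic barrier this gives Dikin walk, which mixes in $\mathcal{O}(mn)$ steps from a warm start [KN12, Nar16]. Chen, Dwivedi, Wainwright and Yu [CDWY17, CDWY18] weighted the constraints by their leverage scores, as in the barrier of Vaidya [Vai89]. They proved that the resulting *Vaidya walk* mixes in $\mathcal{O}(m^{1/2}n^{3/2})$ steps.

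The hard part of their theorem is that a proposal is rarely rejected, wherever the walk stands. The accept-reject step involves the leverage scores at the proposed point, and each score depends on all the constraints through a matrix inverse. Their proof controls this dependence by a long second-order Taylor analysis.

In this work, we show that convexity of the matrix inverse makes that analysis unnecessary. When the point moves, the factor by which a weight changes lies between a harmonic and an arithmetic mean of the same explicit ratios. This gives matching upper bounds on the new metric and on its inverse, and these are all that the accept-reject step requires. Beyond this, we use four general results, stated where they are needed: the conductance bound of Lovász and Simonovits, the isoperimetric inequality of Lovász, Pinsker's inequality and the Gaussian Poincaré inequality. No lemma about barriers or leverage scores is assumed.

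Section 2 fixes the setting and reviews earlier proofs. Section 3 defines the walk and states the theorem. Section 4 contains the complete proof, and Section 5 comments on its scope.

**Notation:** We write $\mathbb{I}$ for the $n\times n$ identity, and $B\preceq B'$ when $B'-B$ is positive semidefinite. The indices $i,j$ range over $[m]=\{1,\dots,m\}$. The total variation distance is $\|\mathcal{P}_1-\mathcal{P}_2\|_{\mathrm{TV}}=\sup_{\mathcal S}|\mathcal{P}_1(\mathcal S)-\mathcal{P}_2(\mathcal S)|$, and $\mathrm{KL}$ is the Kullback–Leibler divergence. A formula containing $\pm$ stands for two formulas, one with all upper signs and one with all lower signs.

## 2 Background and problem setting

We first recall the Markov chain terminology, then the geometry of the walk and its known analyses.

### 2.1 Metropolis-Hastings algorithms

Let $\mathcal{K}=\{x\in\mathbb{R}^n\mid a_i^\top x\le b_i,\ i\in[m]\}$ be a bounded polytope with non-empty interior, and let $\Pi$ be the uniform distribution on it. All chains below have state space $\mathrm{int}(\mathcal{K})$. A distribution $\mu_0$ is *$M$-warm* if $\mu_0(\mathcal S)\le M\,\Pi(\mathcal S)$ for all measurable $\mathcal S$.

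Suppose that each $x$ has a proposal distribution $\mathcal{P}_x$ with positive density $p_x$. A Metropolis-Hastings step from $x$ draws $z\sim\mathcal{P}_x$. If $z\in\mathrm{int}(\mathcal{K})$, it moves to $z$ with probability $\min\{1,p_z(x)/p_x(z)\}$. In all other cases it stays at $x$. Let $\mathcal{T}_x$ be the law of the outcome. Accepted moves have the symmetric density $\min\{p_x(z),p_z(x)\}$, so $\mathcal{T}$ is reversible with respect to $\Pi$. So is its lazy version
$$\mathcal{Q}_x:=\tfrac12\delta_x+\tfrac12\mathcal{T}_x ,$$
where $\delta_x$ is the point mass at $x$.

### 2.2 Sampling from polytopes

For $x\in\mathrm{int}(\mathcal{K})$, let $s_{x,i}:=b_i-a_i^\top x>0$ be the slacks, and put $\beta:=n/m$. The Hessian of the logarithmic barrier, the leverage scores and the Vaidya metric are
$$H_x:=\sum_i\frac{a_ia_i^\top}{s_{x,i}^2},\qquad \sigma_{x,i}:=\frac{a_i^\top H_x^{-1}a_i}{s_{x,i}^2},\qquad V_x:=\sum_i(\sigma_{x,i}+\beta)\frac{a_ia_i^\top}{s_{x,i}^2}. \tag{1}$$
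Since $\mathcal{K}$ is bounded, the $a_i$ span $\mathbb{R}^n$ and both matrices are positive definite. The local norm is $\|h\|_x:=(h^\top V_xh)^{1/2}$.

Sachdeva and Vishnoi [SV16] gave a simple analysis of the Gaussian walk with metric $H_x$, in which no moving weights appear. The analysis of $V_x$ in [CDWY17] follows the same plan, with three further tasks. It computes gradients and Hessians of the leverage scores and of $\log\det V_x$. It transfers the Hessian bounds from intermediate points back to $x$. It then proves tail bounds for four Gaussian polynomials, using Isserlis' formula and hypercontractivity.

Later work treats general metrics. Laddha, Lee and Vempala [LLV20] introduced strong self-concordance for a walk with uniform proposals in ellipsoids; see [Koo26, CK26] for a gap in their treatment of the reverse proposal. Kook and Vempala [KV24] recover the rate of Vaidya walk by verifying strong, lower-trace and average self-concordance, which again involves two derivatives of the metric. Kook [Koo26], studying the Lee–Sidford metric, bounds the cubic term of the acceptance ratio with the Gaussian Poincaré inequality. We borrow that idea in Section 4.8.2.

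Chen and Kook [CK26] and Lu [Lu26] prove $\widetilde{\mathcal O}(n^2)$ bounds for walks based on Lewis weights. The first general theorem of [CK26] needs only one derivative of the metric. However, it controls acceptance only at most points, its step size shrinks with the accuracy and the warmness, and its bound carries three extra logarithmic factors. It therefore does not yield Theorem 1 below. Table 1 compares these routes.

| **Analysis** | **Control of the metric** | **Step parameter** | **Extra logarithms** |
|---|---|---|---|
| [CDWY17, CDWY18] | two derivatives | constant | no |
| [KV24] | two derivatives | constant | no |
| [CK26], Theorem 1 | one derivative, with $s$-conductance | depends on $M,\delta,m,n$ | yes |
| [CK26], Theorem 2 | two derivatives, with a bootstrap | constant | no |
| This paper | one algebraic inequality | any $r\le 1/100$ | no |

**Table 1.** Routes to warm-start mixing bounds for weighted Dikin walks. The two theorems of [CK26] are general criteria, whose hypotheses must be checked for each metric.

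## 3 Vaidya walk and convergence

### 3.1 Vaidya walk

For a parameter $r>0$, the walk $\mathrm{VW}(r)$ of [CDWY17, Algorithm 1] is the lazy chain $\mathcal{Q}$ of Section 2.1 with proposals
$$\mathcal{P}_x=\mathcal{N}\big(x,\tau^2V_x^{-1}\big),\qquad \tau:=\frac{r}{(mn)^{1/4}}.$$
Their densities are
$$p_x(z)=\frac{\sqrt{\det V_x}}{(2\pi\tau^2)^{n/2}}\exp\Big(-\frac{\|z-x\|_x^2}{2\tau^2}\Big). \tag{2}$$

### 3.2 Bound on mixing time

**Theorem 1.** *Let $0<r\le 1/100$ and $\delta\in(0,1]$. From any $M$-warm distribution $\mu_0$, the walk $\mathrm{VW}(r)$ satisfies*
$$\big\|\mu_0\mathcal{Q}^k-\Pi\big\|_{\mathrm{TV}}\le\delta\qquad\text{for all }k\ge\frac{10^7}{r^2}\,m^{1/2}n^{3/2}\log\Big(\frac{\sqrt M}{\delta}\Big).$$

The case $r=1/9000$ is Theorem 1 of [CDWY17]. We prove the theorem in Section 4.4.

## 4 Analysis of Vaidya walk

Section 4.1 recalls the usual reduction to a one-step estimate. Section 4.2 states three auxiliary lemmas, and Section 4.3 explains the role of the new one. We deduce Theorem 1 in Section 4.4 and prove the lemmas in Sections 4.5 to 4.8.

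### 4.1 A general method to bound mixing time

For distinct $x,y\in\mathrm{int}(\mathcal{K})$, let $e_-,e_+$ be the endpoints of the chord through them, in the order $e_-,x,y,e_+$. The cross-ratio is
$$d_{\mathcal K}(x,y):=\frac{\|e_+-e_-\|_2\,\|x-y\|_2}{\|x-e_-\|_2\,\|e_+-y\|_2}.$$
The following reduction goes back to Lovász [Lov99] and is also the starting point of [KN12, SV16, CDWY17].

**Lemma 1.** *Let $\Delta\in(0,1]$. Suppose that $\|\mathcal{T}_x-\mathcal{T}_y\|_{\mathrm{TV}}\le 1/2$ whenever $d_{\mathcal K}(x,y)\le\Delta$. Then every $M$-warm $\mu_0$ satisfies*
$$\|\mu_0\mathcal{Q}^k-\Pi\|_{\mathrm{TV}}\le\sqrt M\exp\big(-k\Delta^2/2^{15}\big).$$

### 4.2 Some auxiliary results

Fix $x\in\mathrm{int}(\mathcal{K})$; the notation below suppresses the dependence on $x$. We normalize the constraints in each of the two metrics:
$$v_i:=\frac{H_x^{-1/2}a_i}{s_{x,i}},\qquad \hat a_i:=\frac{V_x^{-1/2}a_i}{s_{x,i}},\qquad \theta_i:=\|\hat a_i\|_2^2,\qquad w_i:=\sigma_{x,i}+\beta .$$
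By definition (1),
$$\sum_iv_iv_i^\top=\mathbb{I},\qquad \|v_i\|_2^2=\sigma_{x,i},\qquad \sum_iw_i\hat a_i\hat a_i^\top=\mathbb{I}. \tag{3}$$
Put $\kappa:=\sqrt{m/n}$, so that $\tau^2\kappa n=r^2$. Define the symmetric array of non-negative numbers
$$W_{ij}:=(v_i^\top v_j)^2+\beta\,\mathbf{1}\{i=j\}.$$
The first lemma collects standard facts, which also appear in [CDWY17].

**Lemma 2.** *The following hold:*

*(a) $\sum_jW_{ij}=w_i$ for all $i$;*

*(b) $\sum_iw_i=2n$ and $\sum_{i,j}W_{ij}\theta_i=n$;*

*(c) $\theta_i\le\kappa$ for all $i$.*

For a second point $z$, define
$$u_i:=\frac{a_i^\top(z-x)}{s_{x,i}},\qquad\text{so that}\qquad s_{z,i}=(1-u_i)\,s_{x,i}. \tag{4}$$
In particular, $\|u\|_\infty<1$ implies $z\in\mathrm{int}(\mathcal{K})$. The next lemma is the new ingredient.

**Lemma 3.** *For every $z\in\mathrm{int}(\mathcal{K})$, the matrix $G:=V_x^{-1/2}V_zV_x^{-1/2}$ satisfies*
$$G^{\pm1}\preceq\sum_{i,j}W_{ij}\left(\frac{(1-u_j)^2}{(1-u_i)^4}\right)^{\pm1}\hat a_i\hat a_i^\top. \tag{5a}$$
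*If moreover $\|u\|_\infty\le 1/10$, then*
$$G^{\pm1}\preceq\mathbb{I}\pm D_1+30D_2, \tag{5b}$$
*where*
$$D_1:=\sum_{i,j}W_{ij}(4u_i-2u_j)\,\hat a_i\hat a_i^\top,\qquad D_2:=\sum_{i,j}W_{ij}(u_i^2+u_j^2)\,\hat a_i\hat a_i^\top .$$

Both one-step estimates follow from the bound (5b).

**Lemma 4.** *For $0<r\le 1/100$ and all $x,y\in\mathrm{int}(\mathcal{K})$,*
$$\|\mathcal{P}_x-\mathcal{P}_y\|_{\mathrm{TV}}\le\|y-x\|_x/\tau, \tag{6a}$$
$$\|\mathcal{T}_x-\mathcal{P}_x\|_{\mathrm{TV}}\le 20r. \tag{6b}$$

### 4.3 Convexity vs Taylor expansion

Write $z=x+\tau V_x^{-1/2}\xi$. A proposal corresponds to $\xi\sim\mathcal N(0,\mathbb{I})$. Every positive definite $B$ satisfies $\log\det B\le\mathrm{trace}(B-\mathbb{I})$. Hence for $z\in\mathrm{int}(\mathcal{K})$, formula (2) gives
$$2\log\frac{p_x(z)}{p_z(x)}=\xi^\top(G-\mathbb{I})\xi+\log\det G^{-1}\le\xi^\top(G-\mathbb{I})\xi+\mathrm{trace}(G^{-1}-\mathbb{I}). \tag{7}$$
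So only upper bounds on $G$ and $G^{-1}$ are needed. They must be sharp, because an estimate of the form $G^{\pm1}\preceq(1+\mathcal O(r))\mathbb{I}$ bounds (7) only by $\mathcal O(rn)$.

In the bound (5b), the term $D_1$ is odd in $\xi$, so its contribution has mean zero. The term $D_2$ is small enough to be handled in expectation. All coefficients are evaluated at $x$, so no intermediate point appears. This is how Lemma 3 replaces the derivative computations of [CDWY17, Appendix B].

### 4.4 Proof of Theorem 1

Let $x\ne y$ be interior points, and define $u$ by (4) with $z=y$. Write $e_\pm=x\pm t_\pm(y-x)$, where $t_->0$ and $t_+>1$. Since $e_\pm\in\mathcal{K}$, we have $-1/t_-\le u_i\le 1/t_+$ for all $i$. Therefore
$$d_{\mathcal K}(x,y)=\frac{t_-+t_+}{t_-(t_+-1)}\ge\frac1{t_-}+\frac1{t_+}\ge\|u\|_\infty .$$
By Lemma 2(b), it follows that $\|y-x\|_x^2=\sum_iw_iu_i^2\le 2n\,d_{\mathcal K}(x,y)^2$.

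Set $\Delta:=\tau/(10\sqrt{2n})\le1$. If $d_{\mathcal K}(x,y)\le\Delta$, then $\|y-x\|_x\le\tau/10$, and Lemma 4 with the triangle inequality gives
$$\|\mathcal{T}_x-\mathcal{T}_y\|_{\mathrm{TV}}\le 20r+\tfrac1{10}+20r\le\tfrac12 .$$
The theorem now follows from Lemma 1, because
$$\frac{2^{15}}{\Delta^2}=\frac{200\cdot2^{15}}{r^2}\,m^{1/2}n^{3/2}\le\frac{10^7}{r^2}\,m^{1/2}n^{3/2}.\qquad\square$$

### 4.5 Proof of Lemma 1

We use two classical results.

**Conductance bound** [LS93, Corollary 1.5]. *Let $\mathcal{Q}$ be a lazy chain, reversible with respect to $\Pi$, with conductance*
$$\Phi:=\inf_{0<\Pi(\mathcal S)\le1/2}\frac{1}{\Pi(\mathcal S)}\int_{\mathcal S}\mathcal{Q}_x(\mathcal S^c)\,d\Pi(x).$$
*Then $\|\mu_0\mathcal{Q}^k-\Pi\|_{\mathrm{TV}}\le\sqrt M(1-\Phi^2/2)^k$ for every $M$-warm $\mu_0$.*

**Isoperimetric inequality** [Lov99, Theorem 6; LV07, Theorem 2.5]. *Let $\mathcal S,\mathcal S'\subseteq\mathrm{int}(\mathcal{K})$ be disjoint measurable sets with $d_{\mathcal K}(x,y)\ge\Delta$ for all $x\in\mathcal S$ and $y\in\mathcal S'$. Then $\Pi(\mathcal{K}\setminus(\mathcal S\cup\mathcal S'))\ge\Delta\,\Pi(\mathcal S)\,\Pi(\mathcal S')$.*

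Partition $\mathrm{int}(\mathcal{K})$ into measurable sets $\mathcal S_1,\mathcal S_2$ with $0<\Pi(\mathcal S_1)\le1/2$. By reversibility,
$$J:=\int_{\mathcal S_1}\mathcal{T}_x(\mathcal S_2)\,d\Pi(x)=\int_{\mathcal S_2}\mathcal{T}_x(\mathcal S_1)\,d\Pi(x).$$
For $\ell=1,2$, let $\mathcal S_\ell':=\{x\in\mathcal S_\ell\mid\mathcal{T}_x(\mathcal S_\ell)>3/4\}$. Markov's inequality gives $\Pi(\mathcal S_\ell\setminus\mathcal S_\ell')\le4J$. For $x\in\mathcal S_1'$ and $y\in\mathcal S_2'$ we have $\mathcal{T}_x(\mathcal S_1)-\mathcal{T}_y(\mathcal S_1)>1/2$, so $d_{\mathcal K}(x,y)>\Delta$.

We claim that $J\ge\Delta\,\Pi(\mathcal S_1)/64$. This is clear if $J\ge\Pi(\mathcal S_1)/8$. Otherwise $\Pi(\mathcal S_\ell')\ge\Pi(\mathcal S_\ell)/2$ for both $\ell$, and isoperimetry gives
$$8J\ge\Pi\big(\mathcal{K}\setminus(\mathcal S_1'\cup\mathcal S_2')\big)\ge\frac\Delta4\,\Pi(\mathcal S_1)\Pi(\mathcal S_2)\ge\frac\Delta8\,\Pi(\mathcal S_1).$$
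Laziness halves the flow, so $\Phi\ge\Delta/128$. The conductance bound finishes the proof. $\square$

### 4.6 Proof of Lemma 2

By (3), $\sum_j(v_i^\top v_j)^2=\|v_i\|_2^2=\sigma_{x,i}$, which proves (a). Taking traces in (3) gives $\sum_i\sigma_{x,i}=n$ and $\sum_iw_i\theta_i=n$. Together with $m\beta=n$ and (a), this proves (b).

For (c), the relation $V_x\succeq\beta H_x$ gives $\beta\theta_i\le\sigma_{x,i}\le w_i$, while $w_i\hat a_i\hat a_i^\top\preceq\mathbb{I}$ gives $w_i\theta_i\le1$. Hence $\theta_i^2\le1/\beta=\kappa^2$. $\square$

### 4.7 Proof of Lemma 3

Suppose that $\sum_jy_jy_j^\top=\mathbb{I}$ and $c_j>0$ for all $j$. Then
$$\Big(\sum_jc_j\,y_jy_j^\top\Big)^{-1}\preceq\sum_jc_j^{-1}\,y_jy_j^\top. \tag{8}$$
Indeed, if $N$ denotes the left side, then
$$0\preceq\sum_jc_j\,(c_j^{-1}\mathbb{I}-N)\,y_jy_j^\top\,(c_j^{-1}\mathbb{I}-N)=\sum_jc_j^{-1}y_jy_j^\top-2N+N .$$
Inequality (8) is the classical operator Jensen inequality for the inverse [Cho74]. The bounds (9) and (10) below are analogues of the Thomson and Dirichlet principles for effective resistance. A related variational comparison of leverage scores under reweighting appears in [CLM+15, Lemmas 2 and 12].

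#### 4.7.1 Proof of claim (5a)

Let $c_i:=(1-u_i)^{-2}$ and $B:=H_x^{-1/2}H_zH_x^{-1/2}=\sum_jc_jv_jv_j^\top$. By (1) and (4), the weights and the normalized metric at $z$ are
$$w_i':=\sigma_{z,i}+\beta=c_i\,v_i^\top B^{-1}v_i+\beta,\qquad G=\sum_ic_iw_i'\,\hat a_i\hat a_i^\top .$$

**Bounding $G$:** Inequality (8) with $y_j=v_j$ gives
$$w_i'\le\sum_j(v_i^\top v_j)^2\,\frac{c_i}{c_j}+\beta=\sum_jW_{ij}\frac{c_i}{c_j}. \tag{9}$$
Hence $G\preceq\sum_{i,j}W_{ij}(c_i^2/c_j)\,\hat a_i\hat a_i^\top$, which is (5a) with the upper sign.

**Bounding $G^{-1}$:** For $t>0$ and real $\lambda$, we have $1/t\ge2\lambda-\lambda^2t$. Apply this to the eigenvalues of $B/c_i$ and to $t=1$, to obtain
$$w_i'\ge v_i^\top\big(2\lambda\mathbb{I}-\lambda^2B/c_i\big)v_i+\beta(2\lambda-\lambda^2)=2\lambda w_i-\lambda^2\sum_jW_{ij}\frac{c_j}{c_i}.$$
Choosing $\lambda=w_i'/w_i$ and rearranging gives
$$\frac{w_i^2}{w_i'}\le\sum_jW_{ij}\frac{c_j}{c_i}. \tag{10}$$
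By (3), we may apply (8) to the vectors $\sqrt{w_i}\,\hat a_i$ with coefficients $c_iw_i'/w_i$. Together with (10), this yields
$$G^{-1}\preceq\sum_i\frac{w_i^2}{c_iw_i'}\,\hat a_i\hat a_i^\top\preceq\sum_{i,j}W_{ij}\frac{c_j}{c_i^2}\,\hat a_i\hat a_i^\top,$$
which is (5a) with the lower sign.

#### 4.7.2 Proof of claim (5b)

Fix $i,j$, and let $L:=2\log(1-u_j)-4\log(1-u_i)$ be the logarithm of the ratio in (5a). Since $|\log(1-t)+t|\le t^2$ for $|t|\le1/10$, we have
$$|L-(4u_i-2u_j)|\le4(u_i^2+u_j^2),\qquad |L|\le1.1\,(4|u_i|+2|u_j|)\le1 .$$
The Cauchy–Schwarz inequality then gives $L^2\le25(u_i^2+u_j^2)$. Consequently,
$$e^{\pm L}\le1\pm L+L^2\le1\pm(4u_i-2u_j)+30(u_i^2+u_j^2).$$
Substitute this into (5a), and note that $\sum_{i,j}W_{ij}\hat a_i\hat a_i^\top=\mathbb{I}$ by Lemma 2(a) and (3). $\square$

### 4.8 Proof of Lemma 4

For $z=x+\tau V_x^{-1/2}\xi$, we have $u_i=\tau\,\hat a_i^\top\xi$. By Lemma 2(c),
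$$\|u\|_\infty^2\le\tau^2\kappa\|\xi\|_2^2=\frac{r^2}{n}\|\xi\|_2^2. \tag{11}$$

#### 4.8.1 Proof of claim (6a)

Take $z=y$, so that $\|\xi\|_2=\|y-x\|_x/\tau$. We may assume $\|\xi\|_2\le1$, since otherwise the claim is trivial. Then (11) shows that (5b) applies. By (11) and Lemma 2(b), we also have $\mathrm{trace}(D_2)\le2n\|u\|_\infty^2\le2r^2\|\xi\|_2^2$. The formula for the divergence between two Gaussians gives
$$\begin{aligned}
2\,\mathrm{KL}(\mathcal{P}_y\|\mathcal{P}_x)&=\|\xi\|_2^2+\mathrm{trace}(G^{-1}-\mathbb{I})+\log\det G\\
&\le\|\xi\|_2^2+\mathrm{trace}(G^{-1}+G-2\mathbb{I})\\
&\le\|\xi\|_2^2+60\,\mathrm{trace}(D_2)\;\le\;(1+120r^2)\|\xi\|_2^2 .
\end{aligned}$$
The claim follows from Pinsker's inequality $\|\mathcal{P}_x-\mathcal{P}_y\|_{\mathrm{TV}}^2\le\frac12\mathrm{KL}(\mathcal{P}_y\|\mathcal{P}_x)$ [BLM13, Theorem 4.19].

#### 4.8.2 Proof of claim (6b)

The outcome of a step equals the proposal unless the proposal is rejected. It therefore suffices to bound the probability of rejection.

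Let $\xi\sim\mathcal N(0,\mathbb{I})$ and $g_i:=\hat a_i^\top\xi\sim\mathcal N(0,\theta_i)$. By (11) and Markov's inequality, the event $\mathcal E:=\{\|u\|_\infty\le1/10\}$ fails with probability at most $100r^2$. On $\mathcal E$ the proposal is an interior point, and (7) and (5b) give
$$2\log\frac{p_x(z)}{p_z(x)}\le\big(\xi^\top D_1\xi-\mathrm{trace}\,D_1\big)+30\big(\xi^\top D_2\xi+\mathrm{trace}\,D_2\big)=\tau F_3+30\tau^2F_4,$$
where
$$F_3:=\sum_{i,j}W_{ij}(4g_i-2g_j)(g_i^2-\theta_i),\qquad F_4:=\sum_{i,j}W_{ij}(g_i^2+g_j^2)(g_i^2+\theta_i).$$
These polynomials are defined for all $\xi$, and $F_4\ge0$. Since $1-\min\{1,e^{-t}\}\le\max\{t,0\}$, we obtain
$$\mathbb{P}[\text{rejection}]\le100r^2+\frac\tau2\,\mathbb{E}|F_3|+15\tau^2\,\mathbb{E}F_4. \tag{12}$$
For both expectations we use the following bound, valid for all $i,j$, including $i=j$:
$$\mathbb{E}[g_i^2g_j^2]\le\big(\mathbb{E}g_i^4\;\mathbb{E}g_j^4\big)^{1/2}=3\theta_i\theta_j\le3\kappa\theta_i. \tag{13}$$

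**Bounding $F_4$:** By (13) and Lemma 2(c), $\mathbb{E}[(g_i^2+g_j^2)(g_i^2+\theta_i)]\le8\kappa\theta_i$. Lemma 2(b) then gives $\mathbb{E}F_4\le8\kappa n$.

**Bounding $F_3$:** The Gaussian Poincaré inequality states that $\mathrm{Var}\,F(\xi)\le\mathbb{E}\|\nabla F(\xi)\|_2^2$ for every polynomial $F$ [BLM13, Theorem 3.20]. Following [Koo26], we apply it to the cubic term. Since $F_3$ is odd, it has mean zero, so $\mathbb{E}F_3^2\le\mathbb{E}\|\nabla F_3\|_2^2$. Using $\nabla g_i=\hat a_i$ and the symmetry of $W$, we find
$$\nabla F_3=\sum_{i,j}W_{ij}f_{ij}\,\hat a_i,\qquad f_{ij}:=8g_i^2-4g_ig_j+4(g_i^2-\theta_i)-2(g_j^2-\theta_j).$$
Every unit vector $h$ satisfies $\sum_{i,j}W_{ij}(\hat a_i^\top h)^2=1$. Applying the Cauchy–Schwarz inequality to $h^\top\nabla F_3$ therefore gives $\|\nabla F_3\|_2^2\le\sum_{i,j}W_{ij}f_{ij}^2$.

Consider the seminorm $\big(\mathbb{E}\sum_{i,j}W_{ij}X_{ij}^2\big)^{1/2}$ on random arrays $X$. By (13) and Lemma 2(b), the arrays $g_i^2$ and $g_ig_j$ have seminorm at most $\sqrt{3\kappa n}$. The same bound holds for $g_i^2-\theta_i$, since centering does not increase a second moment, and for $g_j^2-\theta_j$, by symmetry of $W$. The triangle inequality now yields
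$$\mathbb{E}|F_3|\le\big(\mathbb{E}F_3^2\big)^{1/2}\le(8+4+4+2)\sqrt{3\kappa n}\le32\sqrt{\kappa n}.$$

Finally, substitute both bounds into (12). Since $\tau^2\kappa n=r^2$ and $r\le1/100$,
$$\mathbb{P}[\text{rejection}]\le100r^2+16r+120r^2\le20r.\qquad\square$$

## 5 Discussion

### 5.1 Application to Dikin walk

The proof of Lemma 4 uses only the bound (5b), the symmetry and non-negativity of $W$, the identity $\sum_{i,j}W_{ij}\hat a_i\hat a_i^\top=\mathbb{I}$, and the relations $\theta_i\le\kappa$ and $\tau^2\kappa n=r^2$. For Gaussian Dikin walk, replace $V_x$ by $H_x$ and take $W_{ij}=\mathbf 1\{i=j\}$, $\kappa=1$ and $\tau=r/\sqrt n$. Then (5a) is an identity for the upper sign, and is inequality (8) for the lower sign. The weights now sum to $m$ rather than $2n$, so Section 4.4 gives the known $\mathcal O(mn)$ bound [Nar16, SV16]. In this proof, the additional work for Vaidya walk consists of Lemma 2 and the two inequalities (9) and (10).

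### 5.2 Extensions

Inequalities (9) and (10) rely on leverage scores being explicit functions of the slacks. Lewis weights are defined by a fixed-point equation, so the same argument would leave the unknown weights on both sides. We do not know whether an analogue of Lemma 3 holds for them. Such an inequality could shorten the pointwise acceptance estimates of [CK26, Lu26].
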